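# Obstacle-Independent Feasibility Constraints for Control Barrier Functions of Arbitrary Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic programs (QPs) built from High Order Control Barrier Functions (HOCBFs) can become infeasible. In adaptive cruise control, a speed limit prevents this. We ask whether a constraint on a robot's own motion can do the same among arbitrarily many obstacles. We work in continuous time with linear class $\mathcal K$ functions, static obstacles, and a position whose $m$-th derivative is a bounded input. For $m\ge3$, in dimension at least two, two balls defeat every speed limit. However, if the gains are superadditive, then $m-1$ explicit inequalities added to the QP keep it feasible for every finite collection of balls and half-spaces, from any admissible initial state. These inequalities do not involve the obstacles, and they leave every target in the same component of free space asymptotically reachable from rest. Strictly superadditive gains also handle uniformly curved obstacles. Linear growth of the gains is the exact threshold among power laws. For gains $p\,i^\alpha$, in dimension at least two, a constraint of this kind that permits cruising exists for every $m$ if and only if $\alpha\ge1$.

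## I. INTRODUCTION

Control Barrier Functions (CBFs) turn a safety requirement into a linear inequality on the input, so that a controller can be computed by solving a QP at each state [1]. Exponential CBFs [2] and HOCBFs [3] extend this to constraints of high relative degree. In collision avoidance, the relative degree is three for jerk inputs and four for the usual flat model of a quadrotor. A map or a point cloud may contribute thousands of inequalities, which can conflict with the control bounds and with each other.

Xiao, Belta and Cassandras [4] proposed to prevent such conflicts with an additional *feasibility constraint*. They gave sufficient conditions for one safety constraint. They left open whether a suitable feasibility constraint exists, how to keep several of them compatible, and which conditions are necessary. In their cruise control example, the distance to the lead vehicle cancels and the feasibility constraint is a speed limit. If such a cancellation were possible in general, one constraint would serve all obstacles at once.

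Braking maneuvers and velocity bounds give feasibility guarantees for second-order systems [5], [6]. At higher relative degree, Xu [7] studied the compatibility of output constraints. Feasibility for quadrotor teams and for point clouds was analyzed in [8] and [9]. Input-constrained CBFs [10] require a verification that depends on the safe set. Backup CBFs [11] guarantee feasibility using constraints on the whole predicted trajectory, for each obstacle. Recent work computes feasibility domains or margins for a given collection of constraints [12]–[15]. We know of no earlier guarantee for bounded inputs and $m\ge3$ in which the added constraint is independent of the number, size and spacing of the obstacles.

For a position with $m$-th order integrator dynamics in dimension $d\ge 2$, we prove the following.

1. For $m\ge3$, no bound on the size of the velocity and its derivatives guarantees feasibility (Theorem 1).
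2. For superadditive gains, it is enough to bound certain look-ahead velocities and keep the angles between them at most $90^\circ$. This works for all balls and half-spaces at once (Theorem 2). For strictly superadditive gains, a smaller angle handles uniformly curved obstacles (Theorem 3). Neither constraint cuts off any part of the free space (Theorem 4).
3. For gains $p\,i^\alpha$ with $\alpha<1$, which includes equal gains, no obstacle-independent constraint permits cruising once $m$ is large (Theorem 5).
4. For $m=3$ and $2p_1\le p_2+p_3$, one quadratic inequality is necessary and sufficient near rest (Theorem 6).

The case $m=2$ is elementary and is included only for uniformity.

Sec. II recalls HOCBFs and Sec. III states the problem. Sec. IV contains the general results, Sec. V treats jerk and snap inputs, and Sec. VI concludes.

## II. PRELIMINARIES

Consider
$$y^{(m)}=u,\qquad y\in\mathbb R^d,\quad u\in U,\quad m\ge2,\tag{1}$$
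where $U$ is a compact box with $0$ in its interior. The state is $(y,\xi)$, with $\xi=(\dot y,\dots,y^{(m-1)})$. The robot is *at rest* if $\xi=0$, and *cruising* if $\xi=(v,0,\dots,0)$ with $v\ne0$. Controls are measurable, and inequalities involving them are required almost everywhere. We write $|\cdot|$ for the Euclidean norm and $D^rb$ for the $r$-th derivative of $b$, viewed as a multilinear form.

**Definition 1** (*HOCBF* [2], [3]). Given gains $p_1,\dots,p_m>0$ and a safety constraint $b(y)\ge0$, let
$$\psi_0=b,\qquad \psi_i=\psi_{i-1}+\dot\psi_{i-1}/p_i,\qquad i=1,\dots,m.\tag{2}$$
The *HOCBF constraint* of $b$ is $\psi_m\ge0$.

These are the usual functions for linear class $\mathcal K$ functions, up to positive factors. Only $\psi_m$ contains $u$, and it is affine in $u$. If $\psi_0,\dots,\psi_{m-1}\ge0$ at time $0$ and the HOCBF constraint holds afterwards, downward induction gives
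$$\psi_i(t)\ge e^{-p_{i+1}t}\psi_i(0)\ge0,\qquad i<m.\tag{3}$$

**Remark 1.** Our positive results need only inputs near $0$. They therefore apply to any control-affine system with an output satisfying $y^{(m)}=A(x)+B(x)u$, provided $A(x)+B(x)U$ contains a fixed box around $0$ whenever $|\xi|$ is small. They then hold for as long as the solution exists.

## III. PROBLEM FORMULATION AND APPROACH

**Objective.** At each state, minimize a strictly convex quadratic cost that depends continuously on the state. A relaxed control Lyapunov constraint may be included, since it has no effect on feasibility.

**Constraint 1** (Safety). The HOCBF constraint holds for each $b$ in a finite set $\mathcal O$ of obstacles. All obstacles use the same gains.

**Constraint 2** (Control bounds). $u\in U$.

An obstacle is *round* if $b(y)=|y-c|^2-r^2$ with $r>0$, or if $b$ is affine and nonconstant. Obstacles may touch or overlap. Finite unions of balls approximate any compact set from outside, so round obstacles can describe environments of arbitrary shape.

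We add finitely many constraints $\varphi_l(\xi)\ge0$, with $\varphi_l\in C^1$, and enforce them by
$$\dot\varphi_l+\gamma\varphi_l\ge0\tag{4}$$
for some $\gamma>0$. A state is *admissible* if all $\varphi_l\ge0$, and $\psi_0,\dots,\psi_{m-1}\ge0$ for every $b\in\mathcal O$.

**Definition 2.** The family $(\varphi_l)$ is an *obstacle-independent feasibility constraint* for a class $\mathcal B$ if, for every finite $\mathcal O\subset\mathcal B$ and every admissible state:

(i) some $u\in U$ satisfies (4) and all HOCBF constraints at that state;

(ii) some control with values in $U$ satisfies them on $[0,\infty)$, starting from that state.

By (3) and (4), any control that obeys the constraints keeps the state admissible. Thus, whichever feasible inputs have been chosen so far, the current QP is feasible and the trajectory can be continued.

**Problem 1.** Determine when an obstacle-independent feasibility constraint exists that allows the robot to travel, and construct one.

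**Approach.** We use a linear braking law, as in the motion predictions of [16]. We then find a set of motions, invariant under braking, on which this law satisfies the HOCBF constraints of all obstacles. As with a backup controller [11], braking only certifies feasibility. The QP need not select it.

## IV. FEASIBILITY CONSTRAINT

### A. Example: Passing Between Two Balls

One might expect a sufficiently slow robot to have a feasible QP. This fails from relative degree three onward.

**Theorem 1.** Let $m\ge3$ and $d\ge2$. Fix any gains and any $r,\mu>0$. There are two disjoint balls of radius $r$ and a state with $|\xi|<\mu$ such that:

(a) $\psi_0,\dots,\psi_{m-1}>0$ for both balls;

(b) an input in $U$ of norm at most $\mu$ satisfies both HOCBF constraints strictly;

(c) no control with values in $U$ satisfies both constraints on $[0,\mu]$.

Hence no obstacle-independent feasibility constraint for round obstacles holds on a whole neighborhood of $\xi=0$.

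**Proof:** We may assume $-\mu e_1\in U$. Let $\tau>0$ be small. Center the balls at $\pm Re_2$, where $R^2=r^2+\tau^{11/4}$. The mean of their barrier functions is $\bar b=|y|^2+\tau^{11/4}$. Start from
$$y=-\tau^{5/2}e_1,\qquad \dot y=\tau^{3/2}e_1,\qquad y^{(m-1)}=-\frac{\mu\tau}{2m}e_1,$$
with the remaining derivatives zero.

For any control, write $y=\ell e_1+\eta$ with $\ell(t)=\tau^{3/2}(t-\tau)$. On $[0,\tau]$ we have $\eta^{(j)}=O(\tau^{m-j})$ for $0\le j\le m$, uniformly in the control. Differentiate $|y|^2=\ell^2+2\ell\eta_1+|\eta|^2$ and put $a=y_1^{(m-1)}$. Since $m\ge3$, the derivatives of order less than $m$ are $O(\tau^3)$, and the derivative of order $m$ is $2\ell\dot a+2m\dot\ell a+O(\tau^3)$. The functions (2) for $\bar b$ therefore satisfy
$$\bar\psi_i=\tau^{11/4}+O(\tau^3)\quad(i<m),$$
$$p_1\cdots p_m\,\bar\psi_m=2\tau^{3/2}\big[(t-\tau)\dot a+ma\big]+O(\tau^{11/4}).$$

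At $t=0$ with $u=-\mu e_1$, both balls have $\psi_i=\bar\psi_i$ for all $i\le m$, and the bracket equals $\mu\tau/2$. This proves (a) and (b).

If both constraints hold on $[0,\tau]$, then $\bar\psi_m\ge0$ there. For a constant $C$ independent of $\tau$, the function $\tilde a=a+C\tau^{5/4}$ then satisfies $(\tau-t)\dot{\tilde a}\le m\tilde a$. Thus $(\tau-t)^m\tilde a$ is nonincreasing. For small $\tau$ it is negative at $t=0$, yet it vanishes at $t=\tau$. This contradiction proves (c). $\blacksquare$

The entire $e_1$ axis is collision-free, so the infeasibility is created by the HOCBF constraints themselves. By (b), assuming initial feasibility, as in [4], does not remove it.

### B. Feasibility Constraint for Round Obstacles

Given rates $\lambda_1,\dots,\lambda_{m-1}>0$, define the *look-ahead velocities*
$$w_1=\dot y,\qquad w_{k+1}=w_k+\dot w_k/\lambda_k,\qquad k=1,\dots,m-1.\tag{5}$$
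The vectors $w_1,\dots,w_{m-1}$ are linear coordinates for $\xi$. The equation $w_m=0$ determines a linear feedback $u=\kappa(\xi)$, which we call *braking*. Let
$$E=\sum_{k=1}^{m-1}\frac{|w_k|^2}{\lambda_k},\qquad \varphi_0=\bar E-E,\tag{6}$$
where $\bar E>0$ is small enough that $E\le\bar E$ implies $\kappa(\xi)\in U$.

For $0\le\rho<1$, call a family of vectors *$\rho$-aligned* if $\langle w_i,w_j\rangle\ge\rho|w_i||w_j|$ for all $i,j$.

**Lemma 1.** Under braking, $\dot E\le0$. If $w_1,\dots,w_{m-1}$ are initially $\rho$-aligned, they remain so.

**Proof:** From $\dot w_k=\lambda_k(w_{k+1}-w_k)$ and $w_m=0$,
$$\dot E=-|w_1|^2-\sum_{k=1}^{m-1}|w_{k+1}-w_k|^2 .$$
The same equations show that each $w_k(t)$ is a nonnegative combination of the $w_j(0)$. Such combinations are $\rho$-aligned, by bilinearity and the triangle inequality. $\blacksquare$

**Definition 3.** The rates are *superadditive* if $\lambda_{i+j}\ge\lambda_i+\lambda_j$ whenever $i+j\le m-1$. They are *strictly superadditive* if all these inequalities are strict.

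Apply the recursion (5) to an obstacle by setting $\beta_1=\dot b$ and $\beta_{k+1}=\beta_k+\dot\beta_k/\lambda_k$. The next lemma is a weighted form of the classical fact that products of absolutely monotone functions are absolutely monotone.

**Lemma 2.** For superadditive rates and $1\le k\le m$,
$$\beta_k=Db[w_k]+\sum_{r\ge2}\ \sum_{i_1+\dots+i_r\le k}c^k_{i_1\dots i_r}\,D^rb[w_{i_1},\dots,w_{i_r}],\tag{7}$$
where the inner sum is over unordered tuples of positive integers. The coefficients are nonnegative and depend only on the rates. For strictly superadditive rates, $c^k_{ij}>0$ whenever $i+j\le k$.

**Proof:** The case $k=1$ is the chain rule. For $k\le m-1$, apply $1+\lambda_k^{-1}\frac d{dt}$ to (7). The first term becomes $Db[w_{k+1}]+\lambda_k^{-1}D^2b[w_1,w_k]$. A term $T=D^rb[w_{i_1},\dots,w_{i_r}]$ becomes
$$\Big(1-\frac{\lambda_{i_1}+\dots+\lambda_{i_r}}{\lambda_k}\Big)T+\sum_{s=1}^r\frac{\lambda_{i_s}}{\lambda_k}D^rb[\dots,w_{i_s+1},\dots]+\frac1{\lambda_k}D^{r+1}b[w_1,w_{i_1},\dots,w_{i_r}].$$
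Superadditive rates are increasing, and $i_1+\dots+i_r\le k$, so the first coefficient is nonnegative. This proves (7).

In the strict case that coefficient is positive, so pairs with $i+j\le k$ keep a positive coefficient. A pair with $i+j=k+1$ arises from the first term if $i=1$, and from the pair $(i-1,j)$ otherwise. $\blacksquare$

**Theorem 2.** Suppose $p_1,\dots,p_{m-1}$ are superadditive, and let $p_m>0$ be arbitrary. Take $\lambda_i=p_i$ and $\gamma\ge2p_{m-1}$. Then
$$\varphi_0\ge0,\qquad \varphi_{ij}:=\langle w_i,w_j\rangle\ge0\quad(1\le i<j\le m-1)\tag{8}$$
is an obstacle-independent feasibility constraint for round obstacles. Only the $m-1$ inequalities (4) for $\varphi_0$ and the $\varphi_{i,m-1}$ need to be included in the QP.

**Proof:** Apply braking from an admissible state. By Lemma 1, (8) holds at all later times, so $u\in U$. Inequality (4) holds for $\varphi_0$ because $\dot E\le0$. It holds for $\varphi_{ij}$ because
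$$\dot\varphi_{ij}+(p_i+p_j)\varphi_{ij}=p_i\langle w_{i+1},w_j\rangle+p_j\langle w_i,w_{j+1}\rangle,\tag{9}$$
and the right side is nonnegative.

Since $\lambda_i=p_i$, we have $\beta_m=\dot\psi_{m-1}$. For a half-space, (7) gives $\dot\psi_{m-1}=0$. For a ball, it gives
$$\dot\psi_{m-1}=2\sum_{i+j\le m}c^m_{ij}\langle w_i,w_j\rangle\ge0.$$
In both cases $\psi_m\ge\psi_{m-1}\ge0$ for all $t\ge0$. The same control works for every obstacle, which proves (i) and (ii).

Finally, suppose a control keeps every $\varphi_{i,m-1}\ge0$. Downward induction on $i+j$ in the identity (9) shows that the other $\varphi_{ij}$ stay nonnegative and satisfy (4). $\blacksquare$

Every collision-free rest state is admissible. Cruising at a small speed satisfies (8), since then $w_1=\dots=w_{m-1}$.

**Example revisited.** In Theorem 1, for small $\tau$, the vector $w_1$ points along $e_1$ while $w_{m-1}$ points along $-e_1$. The angle constraint excludes this state.

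**Remark 2.** If all inequalities defining admissibility are strict, braking satisfies (4) and the HOCBF constraints strictly. The QP minimizer is then continuous, by Slater's condition and strict convexity. Strictness persists by (3) and (4). Peano's theorem therefore gives closed-loop solutions on $[0,\infty)$.

**Remark 3.** Theorem 2 extends to a team of robots with a joint QP and pairwise distance constraints. One also imposes the angle constraints on each relative motion. When all robots brake, every relative motion has $w_m=0$, and the proof is unchanged.

### C. Feasibility Constraint for Curved Obstacles

For $M\ge1$, let $\mathcal B_M$ consist of the continuous functions $b$ that, on an open neighborhood of $\{b\ge0\}$, are $C^m$ and satisfy
$$N:=\max_{2\le r\le m}\|D^rb\|\le M\,D^2b[e,e]+M^2\big(|b|+|Db[e]|\big)\quad\text{for all }|e|=1.\tag{10}$$

This class is invariant under rigid motions. It contains the round obstacles, and all quadratics whose Hessian is positive definite with condition number at most $M$.

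More generally, suppose $b$ has a compact zero set, bounded derivatives of orders $2$ to $m$ near $\{b\ge0\}$, and a positive lower bound near infinity. If $D^2b$ is positive definite on $\ker Db$ along the zero set, compactness gives (10) for large $M$. This covers distance functions to smooth convex bodies of positive curvature.

**Theorem 3.** Suppose $p_1,\dots,p_{m-1}$ are strictly superadditive. Let $M\ge1$ and $\rho=1-1/(8M^2)$. There are rates $\lambda_i$ and constants $\bar E,\gamma>0$ such that
$$\varphi_0\ge0,\qquad \varphi_{ij}:=\langle w_i,w_j\rangle\,|\langle w_i,w_j\rangle|-\rho^2|w_i|^2|w_j|^2\ge0\quad(i<j\le m-1)\tag{11}$$
is an obstacle-independent feasibility constraint for $\mathcal B_M$.

**Proof:** *Choice of rates.* Let $P_i(s)=\prod_{j\le i}(1+s/p_j)$. Set $\theta_i=\varepsilon$ for $0\le i\le m-2$ and $\theta_{m-1}=1-(m-1)\varepsilon$. The polynomial $P_m-\sum_{i<m}\theta_iP_i$ vanishes at $0$. For $\varepsilon=0$ it equals $sP_{m-1}/p_m$, whose roots are real and simple. For small $\varepsilon\in(0,1/m)$ it therefore equals $a\,s\prod_{i<m}(1+s/\lambda_i)$, with $a>0$ and strictly superadditive rates. Fix such an $\varepsilon$. Then
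$$\psi_m=a\beta_m+\sum_{i<m}\theta_i\psi_i .\tag{12}$$

*The added constraints.* The conditions $\varphi_{ij}\ge0$ say that $w_1,\dots,w_{m-1}$ are $\rho$-aligned, so braking preserves (11). Take $\gamma=4\lambda_{m-1}$. We claim that (4) holds for $\varphi_{ij}$ whenever $w_1,\dots,w_m$ are $\rho$-aligned, in particular under braking.

If $w_i$ or $w_j$ vanishes, then $\varphi_{ij}$ and its gradient vanish. Otherwise $\varphi_{ij}=\varphi^+\varphi^-$, where $\varphi^\pm=\langle w_i,w_j\rangle\pm\rho|w_i||w_j|\ge0$. Write $\hat w_i=w_i/|w_i|$. Then $\dot\varphi^\pm+(\lambda_i+\lambda_j)\varphi^\pm$ is the sum of
$$\lambda_i\big(\langle w_{i+1},w_j\rangle\pm\rho\langle\hat w_i,w_{i+1}\rangle|w_j|\big)\ge0$$
and the same expression with $i$ and $j$ exchanged. The claim follows from the product rule.

*The obstacles.* Assume (11) and $w_m=0$. Put
$$h=\max_{i<m}|w_i|,\qquad Z=\sum_{i+j\le m}|w_i||w_j|,\qquad \Psi=\sum_{i<m}|\psi_i|,$$
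and take $\bar E$ small enough that $h\le1$. Below, $c,C>0$ depend only on the gains, the rates and $M$.

Alignment gives $|\hat w_i-\hat w_j|\le1/(2M)$ for nonzero vectors. By (10),
$$D^2b[w_i,w_j]\ge\frac N{2M}|w_i||w_j|-Mh\big(|b|+|Db[w_i]|\big).$$
For $i<m$, the function $\beta_i$ is a fixed linear combination of $\psi_0,\dots,\psi_i$. Hence (7) gives $|b|+|Db[w_i]|\le C\Psi+CNZ$. The terms of $\beta_m$ with $r\ge3$ are bounded in absolute value by $ChNZ$. Since every $c^m_{ij}$ is positive,
$$\beta_m\ge(c-Ch)NZ-Ch\Psi .$$

Decrease $\bar E$, independently of $b$, so that this implies $a\beta_m\ge-\varepsilon\Psi$. Let $\Psi_-=\sum_{i<m}\max(-\psi_i,0)$. Then (12) gives $\psi_m\ge-2\Psi_-$, which proves (i). Along braking, (2) now yields $\dot\Psi_-\le C\Psi_-$ while $y$ is in the neighborhood where (10) holds. Thus $\Psi_-$ stays zero and $y$ never leaves $\{b\ge0\}$. This proves (ii). $\blacksquare$

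### D. Reachability

The constraints allow passage through arbitrarily narrow gaps.

**Theorem 4.** In the setting of Theorem 2 or 3, let $y_0$ and $y_*$ lie in the same connected component of $\{y:b(y)>0\text{ for all }b\in\mathcal O\}$. Starting at rest at $y_0$, some control satisfies all constraints of the QP and gives $y(t)\to y_*$.

**Proof:** Join the two points by a smooth unit-speed path $\Gamma$ in that component. Choose $u$ so that $w_m(t)=\delta\,\Gamma'(\delta t)$ until the path ends, and brake afterwards. Here $\delta>0$ is small. By (5),
$$w_j(t)=\int_0^tk_j(s)\,w_m(t-s)\,ds\qquad(j<m),$$
where $k_j$ is a probability density on $[0,\infty)$ with finite mean.

All $w_j$ are $O(\delta)$, and so is $u$. The point $y+\sum_{k<m}w_k/\lambda_k$ has velocity $w_m$, so it traces $\Gamma$. Hence $y$ stays within $O(\delta)$ of $\Gamma$ and converges to $y_*$. For small $\delta$ we have $u\in U$, $\psi_m=b+O(\delta)>0$ for each obstacle, and $\dot\varphi_0+\gamma\varphi_0=\gamma\bar E+O(\delta^2)>0$.

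Before the path ends, $|w_m(t-s)-w_m(t)|\le C\delta^2s$. Conditioning $k_j$ on $[0,t]$ does not increase its mean. Thus $w_j(t)$ is a nonnegative multiple of $w_m(t)+O(\delta^2)$, while $|w_m(t)|=\delta$. For small $\delta$, the vectors $w_1,\dots,w_m$ are therefore $\rho$-aligned, where $\rho=0$ for Theorem 2. Lemma 1 preserves this after the path ends. The inequalities (4) for $\varphi_{ij}$ follow from (9), or from the claim in the proof of Theorem 3. $\blacksquare$

This is a statement about the constraints. A myopic cost may still lead the QP controller to a deadlock.

### E. Necessary Growth of the Gains

**Theorem 5.** Let $d\ge2$ and $p_i=p\,i^\alpha$, with $p>0$ and $\alpha\in\mathbb R$.

(a) If $\alpha\ge1$, then for every $m$ some obstacle-independent feasibility constraint for round obstacles holds at a cruising state.

(b) If $\alpha<1$, then for all sufficiently large $m$ none does.

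**Proof:** Part (a) follows from Theorem 2. Suppose (b) fails for infinitely many $m$. We will construct a function that has a corner and is nevertheless $C^1$.

*Step 1: A convolution identity.* Fix such an $m$ and put $n=m-1$. After a rigid motion and a scaling, the cruising state is $y=0$, $\dot y=e_1$.

The set of controls is weak-$*$ compact. Each HOCBF constraint defines a closed subset, because it is affine in $u$ and weak-$*$ convergence gives locally uniform convergence of states. By Definition 2(ii) and the finite intersection property, one control satisfies the constraints of *all* round obstacles with $\psi_0,\dots,\psi_n\ge0$ at time $0$.

These obstacles include $b=\pm y_l$ for $l\ge2$, so $y(t)=x(t)e_1$. Extend the motion by $x(t)=t$ for $t\le0$. Define
$$L_i=\sum_{j\le i}p_j^{-1},\qquad \sigma_i^2=\sum_{j\le i}p_j^{-2},\qquad \mathcal P_i=\prod_{j\le i}\Big(1+\frac1{p_j}\frac d{dt}\Big),$$
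and write $L=L_n$ and $\sigma=\sigma_n$. Direct computation gives
$$\mathcal P_it=t+L_i,\qquad \mathcal P_i(t-c)^2=(t-c+L_i)^2-\sigma_i^2 .$$
So the wall $L-x$ has $\psi_0,\dots,\psi_n\ge0$ for $t\le0$. The same holds for $(L-x-c)^2+\sigma^2$, for every $c\in\mathbb R$. Each of these is the restriction to the axis of the barrier function of a ball centered off the axis.

Set $\zeta^0=\mathcal P_n(L-x)$ and $\nu^0=\mathcal P_n((L-x)^2+\sigma^2)$. By (3), at all times $\zeta^0\ge0$ and $\nu^0-2c\zeta^0+c^2\ge0$ for every $c$. Hence $\nu^0\ge(\zeta^0)^2$. Also $\zeta^0(t)=-t$ for $t\le0$.

On functions that are polynomial for $t\le0$, the inverse of $\mathcal P_n$ is convolution with the density of a sum $T$ of independent exponential variables with rates $p_1,\dots,p_n$. Kernels of this type are studied in [17]. Let $k_n$ be the density of $(T-L)/\sigma$, and rescale:
$$\zeta_n(t)=\frac{\zeta^0(\sigma t)}\sigma,\qquad \nu_n(t)=\frac{\nu^0(\sigma t)}{\sigma^2},\qquad z_n(t)=\frac{L-x(L+\sigma t)}\sigma .$$
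Then $\zeta_n\ge0$, $\zeta_n(t)=-t$ for $t\le0$, and
$$z_n=k_n*\zeta_n,\qquad z_n^2+1=k_n*\nu_n,\qquad \nu_n\ge\zeta_n^2 .\tag{13}$$

*Step 2: The limiting kernel.* Put $a_j=1/(p_j\sigma_n)$, so that $\sum_{j\le n}a_j^2=1$. The Fourier transform of $k_n$ is $\hat k_n(\omega)=\prod_je^{\mathrm ia_j\omega}/(1+\mathrm ia_j\omega)$. Uniformly in $n$, in real $\omega$, and in $|\eta|\le1/2$,
$$-\log|\hat k_n(\omega+\mathrm i\eta)|=\frac12\sum_j\log\Big(1+\frac{a_j^2\omega^2}{(1-a_j\eta)^2}\Big)+O(1).\tag{14}$$

If $\alpha\le1/2$, then $\max_ja_j\to0$, and $\hat k_n$ converges on this strip to $\hat k(\omega)=e^{-\omega^2/2}$.

If $1/2<\alpha<1$, then $\sigma_n$ converges. The limit $\hat k$ is the infinite product with $a_j=a_1j^{-\alpha}$, and it also satisfies (14). The factors $1-a_j\eta$ tend to $1$, and any fixed number of terms contributes $O(\log|\omega|)$. Comparison with an integral shows that the sum is asymptotic to $(a_1|\omega|)^{1/\alpha}\int_0^\infty\log(1+s^{-2\alpha})\,ds$.

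In both cases $\hat k$ is analytic without zeros on the strip. Uniformly in $|\eta|\le1/2$, as $|\omega|\to\infty$,
$$-\log|\hat k(\omega+\mathrm i\eta)|\sim W(\omega):=c_0|\omega|^q,\qquad c_0>0,\quad q>1.\tag{15}$$

For large $n$ we have $\max_ja_j^2\le4/5$, so $\sum_{i<j}a_i^2a_j^2\ge1/10$. Expanding the product in (14) then gives $|\hat k_n(\omega+\mathrm i\eta)|\le C/(1+\omega^2)$. Fourier inversion on the lines $\eta=\pm1/2$ and dominated convergence yield a continuous probability density $k$ with
$$k(t)\le Ce^{-|t|/2},\qquad \sup_te^{|t|/2}|k_n(t)-k(t)|\to0.\tag{16}$$

*Step 3: Passing to the limit.* By (13),
$$\int k_n(t-s)\big(\zeta_n(s)-z_n(t)\big)^2ds\le1 .$$
There is an interval $J$ on which the $k_n$ have a common positive lower bound for large $n$. Hence $\|\zeta_n-z_n(t)\|_{L^2(t-J)}\le C$. Comparing overlapping windows gives $|z_n(t)-z_n(t')|\le C$ for $|t-t'|\le|J|/2$. A fixed window in $(-\infty,0)$, where $\zeta_n(s)=-s$, bounds $z_n$ at one point.

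It follows that $|z_n(t)|\le C(1+|t|)$, and (13) gives $\int_{t-J}\nu_n\le C(1+t^2)$. Also $0\le\zeta_n\le1+\nu_n$. Along a subsequence, $\zeta_n$ and $\nu_n$ therefore converge vaguely to nonnegative measures $\zeta$ and $\nu$, whose masses on $[t,t+1]$ are $O(1+t^2)$. By (16), the function $z=k*\zeta$ satisfies
$$z^2+1=k*\nu .\tag{17}$$
On $(-\infty,0)$ the measure $\zeta$ has density $-t$.

*Step 4: $\zeta$ has a $C^1$ density.* Let $W^*(\tau)=\sup_\omega(\omega\tau-W(\omega))$ and fix a small $\varepsilon>0$. By (15) and Fourier inversion on $\eta=\pm1/2$, the kernel $k$ is entire, and
$$|k(t+\mathrm i\tau)|\le Ce^{-|t|/2}e^{(1+\varepsilon)W^*(\tau)} .$$
Thus $z$ and $k*\nu$ are entire, and (17) holds on $\mathbb C$. Taking the square root in (17) halves the exponent:
$$|z(t+\mathrm i\tau)|\le C(1+|t|)\,e^{(1+\varepsilon)W^*(\tau)/2}.\tag{18}$$

Choose a smooth $\chi$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(\omega-j)=1$. Let $f_j$ have Fourier transform $\chi(\omega-j)\hat\zeta$. Then $\zeta=\sum_jf_j$ as tempered distributions. For $l=0,1$ we have $f_j^{(l)}=g_{j,l}*z$, where
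$$g_{j,l}(s)=\frac1{2\pi}\int\frac{(\mathrm i\omega)^l\chi(\omega-j)}{\hat k(\omega)}\,e^{\mathrm i\omega s}\,d\omega .$$
Cauchy's estimates and (15) bound the derivatives of $1/\hat k$. Three integrations by parts give
$$|g_{j,l}(s+\mathrm i\tau)|\le C(1+|s|)^{-3}\,e^{(1+\varepsilon)W(j)-j\tau+2|\tau|}.$$
Shifting the contour gives $f_j^{(l)}(t)=\int g_{j,l}(s+\mathrm i\tau)\,z(t-s-\mathrm i\tau)\,ds$. By (18),
$$|f_j^{(l)}(t)|\le C(1+|t|)\exp\Big((1+\varepsilon)\big(W(j)+\tfrac12W^*(\tau)\big)-j\tau+2|\tau|\Big).$$

Take $\tau=W'(2j)$. Then $W^*(\tau)=2j\tau-W(2j)=O(W(j))$ and $|\tau|=o(W(j))$. The exponent equals
$$\big(1-2^{q-1}+O(\varepsilon)+o(1)\big)\,W(j).$$
Since $q>1$, for small $\varepsilon$ both $\sum f_j$ and $\sum f_j'$ converge locally uniformly. Hence $\zeta$ has a $C^1$ density. This density equals $-t$ for $t<0$, so it has value $0$ and slope $-1$ at the origin. That contradicts $\zeta\ge0$. $\blacksquare$

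The proof gives no explicit value for the smallest $m$ in (b).

## V. CASE STUDIES

### A. Jerk Inputs

For $m=3$ the largest possible constraint set near rest can be found exactly. Put $\bar p=p_1+p_2+p_3$ and
$$\varphi^*=3\langle\dot y,\ddot y\rangle+\bar p\,|\dot y|^2 .$$

**Theorem 6.** Let $m=3$ and $d\ge2$.

(a) For any gains, every obstacle-independent feasibility constraint for round obstacles implies $\varphi^*\ge0$.

(b) If $2p_1\le p_2+p_3$, then the pair $\varphi^*\ge0$, $\varphi_0\ge0$ is such a constraint, with $\lambda_1=p_1$, $\lambda_2=p_2+p_3$ and $\gamma=\bar p$.

**Proof:** (a) Suppose $\varphi^*<0$, so that $\dot y\ne0$. Place the robot at the origin and choose a unit vector $e\perp\dot y$. Consider the balls $b_\pm=|y|^2\pm\delta\langle e,y\rangle$. Both have $\psi_0=\psi_1=0$, and both have $\psi_2>0$ for small $\delta>0$. For every input, their two values of $\psi_3$ sum to $4\varphi^*/(p_1p_2p_3)<0$. The QP is infeasible.

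(b) Braking is $u=-\bar p\,\ddot y-p_1(p_2+p_3)\dot y$. We have the identity
$$(s+p_1)(s+p_2)(s+p_3)=s(s+p_1)(s+p_2+p_3)+p_2p_3(s+p_1).$$
Under braking it gives $\psi_3=\psi_1$ for a half-space, and $\psi_3=\psi_1+2\varphi^*/(p_1p_2p_3)$ for a ball. Moreover,
$$\dot\varphi^*+\bar p\,\varphi^*=3\big|\ddot y+\tfrac{\bar p}3\dot y\big|^2+\tfrac13(\bar p-3p_1)(2\bar p-3p_1)|\dot y|^2\ge0 .$$
Together with Lemma 1, this proves (i) and shows that braking preserves both added constraints. The vector $(\psi_0,\psi_1,\psi_2)$ then solves a linear system with nonnegative off-diagonal entries and nonnegative forcing. It stays nonnegative, which proves (ii). $\blacksquare$

Part (b) covers all nondecreasing gains. The condition $\varphi^*\ge0$ says that the speed must not decay faster than the exponential rate $\bar p/3$. At relative degree three, obstacle-independent feasibility thus requires a limit on how abruptly the robot stops.

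**Remark 4.** The dependence on $M$ in Theorem 3 cannot be removed. If $\dot y$ and $\ddot y$ are linearly independent, some positive definite $H$ has $\langle\dot y,H(3\ddot y+\bar p\,\dot y)\rangle<0$. Repeating (a) with $\langle y,Hy\rangle$ in place of $|y|^2$ gives two ellipsoids with an infeasible QP. For $m=3$, a constraint valid for all ellipsoids therefore forces $\dot y$ and $\ddot y$ to be collinear.

### B. Snap Inputs

Let $m=4$, $p_i=ip$ and $U=[-\bar u,\bar u]^d$. Then
$$w_1=\dot y,\qquad w_2=\dot y+\frac{\ddot y}p,\qquad w_3=\dot y+\frac{3\ddot y}{2p}+\frac{y^{(3)}}{2p^2},$$
and $u=p^3(-w_1+7w_2-12w_3+6w_4)$. For a ball with center $c$, Lemma 2 reads
$$\dot\psi_3=2\langle y-c,w_4\rangle+\frac8{3p}\langle w_1,w_3\rangle+\frac1p|w_2|^2 .$$
The Cauchy–Schwarz inequality gives $|\kappa|^2\le531p^7E$. Theorem 2 therefore adds three inequalities to the QP, with $\gamma=6p$. They enforce
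$$\langle w_1,w_3\rangle\ge0,\qquad\langle w_2,w_3\rangle\ge0,\qquad |w_1|^2+\tfrac12|w_2|^2+\tfrac13|w_3|^2\le\frac{\bar u^2}{531p^6}.$$
From any collision-free rest state, the QP remains feasible among any finite collection of balls and half-spaces.

These constraints allow cruising at speed $\bar u/(32p^3)$. For comparison, a robot cruising along a coordinate axis toward a wall with $\psi_3=0$ needs an input of magnitude $6p^3|\dot y|$. No obstacle-independent constraint can therefore allow a cruising speed above $\bar u/(6p^3)$ in that direction.

## VI. CONCLUSION & FUTURE WORK

For integrator dynamics with superadditive gains, a fixed number of constraints on the robot's own motion keeps HOCBF-based QPs feasible among arbitrarily many round obstacles. From relative degree three onward, a speed limit alone cannot do this. Among power-law gains, linear growth is exactly what permits cruising at every relative degree.

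The guarantees are in continuous time and concern static obstacles. Sampled implementations, disturbances and moving obstacles require further analysis. It also remains open to characterize all workable gains, and the largest constraint set, for each fixed $m\ge4$.
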